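# Hierarchical parameter estimation under noise and one-way outages: lower bounds and an exact excitation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical estimator of Méndez-Castillo et al. (2026), a dynamic average consensus layer mixes the regression data and each agent then runs a local estimator. This work determines how far that design can be pushed when measurement noise and communication outages occur together. We consider a fixed connected graph, scalar measurements, and cooperatively exciting multisine regressors. Outages are independent, the sender does not detect them, and receivers omit the missing terms. For Gaussian noise, an agent admits a consistent estimator if and only if its own sensor and the sensors with non-constant regressors are jointly persistently exciting. The constant-gain Gradient Estimator (GE) is almost surely unbounded, even for bounded noise. Under a nondegeneracy condition on the regressors, the errors of the GE and of the Dynamic Regressor Extension and Mixing (DREM) estimators converge in law to a ratio of Gaussians, which does not concentrate at zero as outages become rare. Under the same condition, the best rate of the GE over all deterministic gain schedules is $(\log t)^{-1/2}$.

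## 1. Introduction

This work concerns the estimation of a constant parameter vector from linear regression data spread over a network. The usual hypothesis is cooperative persistence of excitation (cPE): the sensors excite the parameter jointly, though perhaps not individually.

Two distributed architectures are relevant here. In *consensus+innovations* schemes, agents exchange estimates, and consistency can survive both noise and random link failures (Kar et al., 2012). In the *hierarchical* scheme of Méndez-Castillo et al. (2026), agents exchange regression data through Dynamic Average Consensus (DAC) (Kia et al., 2019). The DAC outputs then feed a local estimator of the designer's choice. Those authors prove exponential convergence of the GE under cPE and a gain condition. They test noise and communication losses in separate simulations, with good results, and leave the formal analysis of both open.

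Consensus algorithms that rely on a conserved sum are known to be fragile. Packet drops bias static averaging (Fagnani and Zampieri, 2009) and push-sum (Gerencsér and Hendrickx, 2019), whose limits remain in the convex hull of the data. Additive update noise makes the network average perform a random walk (Xiao et al., 2007). These facts have motivated redesigned protocols (Hadjicostis et al., 2016; Donato Ridgley et al., 2021).

They do not settle the question for the hierarchical scheme, because it does not need the correct average. Both sides of the regression pass through the same filter, so the noiseless regression equation stays exact under every loss pattern. One might therefore expect a suitable local estimator to average the noise away.

We examine this expectation for multisine regressors and independent one-way outages, on every connected graph and for every consensus gain. The contributions are as follows.

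- We give an excitation condition, stronger than cPE, that is necessary and sufficient for consistent estimation under Gaussian noise. If it fails, all messages ever delivered carry finite information about some parameter direction. If it holds, an explicit local estimator has rate $t^{-1/2}$.
- We show that the constant-gain GE is almost surely unbounded. Under a nondegeneracy condition, we identify the common limit law of the GE and DREM errors. It is a Cauchy law in dimension one.
- Under the same condition, we prove that no deterministic gain schedule gives the GE a rate better than $(\log t)^{-1/2}$, and that one schedule attains this rate.

The last two results arise because the DAC layer turns the data into a *spurious regression* between asymptotically independent random walks. That notion, and differencing as its remedy, come from econometrics (Granger and Newbold, 1974; Phillips, 1986).

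**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $s_{\min}$ the smallest singular value. For random $Z$, $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Convergence in law is written $\Rightarrow$, and $O_P,o_P$ denote orders in probability. The imaginary unit is $\iota$, $\operatorname{col}$ stacks matrices, $e_j$ is a canonical vector, and $H=I_N-\mathbf 1\mathbf 1^\top/N$.

## 2. Problem statement and preliminaries

Consider $N\ge2$ agents on a connected undirected graph with Laplacian $L$ and neighbor sets $\mathcal N_i$. Time is divided into slots, whose length is taken as the unit. Agent $j$ measures

$$y_j(t)=C_j(t)\theta+\eta_{j,m},\qquad t\in[m,m+1),\tag{1}$$

where $\theta\in\mathbb R^n$ is unknown and $C_j(t)\in\mathbb R^{1\times n}$. Put $C_j'=C_j^\top C_j$ and $C=\operatorname{col}(C_j)_{j=1}^N$.

**Definition 1.** A matrix function $F$ is persistently exciting (PE) if there are $\alpha,T>0$ with $\int_t^{t+T}F^\top F\succeq\alpha I_n$ for all $t\ge0$.

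**Assumption 1.** Each regressor is a real finite sum $C_j(t)=\sum_\omega C_{j,\omega}e^{\iota\omega t}$ with $|\omega|<\pi/2$, and $C$ is PE.

Thus every period exceeds four slots, and constant regressors are allowed. A sum $F$ of this type is PE exactly when no $v\neq0$ satisfies $F(t)v\equiv0$.

Let $b_{j,m}=0$ if the broadcast of agent $j$ is lost during slot $m$, and $b_{j,m}=1$ otherwise.

**Assumption 2.** All $b_{j,m}$ and $\eta_{j,m}$ are independent, and $\mathbb P(b_{j,m}=0)=p\in(0,1)$. The $\eta_{j,m}$ are identically distributed, with mean zero, variance $\sigma^2>0$, and finite moments of all orders.

### 2.1 The hierarchical estimator with outages

Receivers omit the terms they do not receive. A sender does not know that its broadcast was lost, and it keeps listening. With consensus gain $k>0$ and $X_i(0)=0$, $x_i(0)=0$, the DAC layer on slot $m$ is

$$\begin{aligned}
\dot X_i&=k\sum_{j\in\mathcal N_i}b_{j,m}(\hat C_i-\hat C_j),&\hat C_i&=C_i'-X_i,\\
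\dot x_i&=k\sum_{j\in\mathcal N_i}b_{j,m}(\hat y_i-\hat y_j),&\hat y_i&=C_i^\top y_i-x_i.
\end{aligned}\tag{2}$$

For $b\equiv1$ this is the layer of Méndez-Castillo et al. (2026). They do not specify the update rule of their loss experiment, so (2) is our model of it. The matrices $\hat C_i$ are symmetric. The local estimators of that paper are

$$\textbf{GE:}\quad\dot{\hat\theta}_i=\Gamma_i\hat C_i(\hat y_i-\hat C_i\hat\theta_i),\tag{3}$$

$$\textbf{DREM:}\quad\dot{\hat\theta}_i=\Gamma_i\det(G_i)\big(\operatorname{adj}(G_i)\gamma_i-\det(G_i)\hat\theta_i\big).\tag{4}$$

In the simple DREM, $(G_i,\gamma_i)=(\hat C_i,\hat y_i)$. In the filtered DREM, $G_i=\sum_l\mathcal H_l[\hat C_i]^2$ and $\gamma_i=\sum_l\mathcal H_l[\hat C_i]\mathcal H_l[\hat y_i]$. Here $\mathcal H_0$ is the identity, and the other $\mathcal H_l$ are finitely many stable first-order filters with zero initial state.

Initial estimates are deterministic. We write $\tilde\theta_i=\hat\theta_i-\theta$ and $r_i=\hat y_i-\hat C_i\theta$.

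## 3. Limits of every local estimator

Let $\mathcal D_i$ consist of all regressors, all $b_{j,m}$, the measurement $y_i$, and every delivered message $b_{j,\lfloor t\rfloor}\hat y_j(t)$ in the network, over the whole horizon $[0,\infty)$. It includes everything agent $i$ can ever observe. Define

$$\mathcal J_i=\{i\}\cup\{j: C_j\text{ is not constant}\}.$$

With $\Delta\hat C_l=\hat C_i(l+1)-\hat C_i(l)$, $\Delta\hat y_l=\hat y_i(l+1)-\hat y_i(l)$ and $\dagger$ the pseudoinverse, define also

$$\hat\theta_i^\Delta(m)=\Big(\sum_{l<m}\big[(\Delta\hat C_l)^2+C_i'(l)\big]\Big)^{\dagger}\sum_{l<m}\big[\Delta\hat C_l\,\Delta\hat y_l+C_i(l)^\top y_i(l)\big].\tag{5}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix an agent $i$.*

*(a) Suppose that the noise is Gaussian and $\operatorname{col}(C_j)_{j\in\mathcal J_i}$ is not PE. Let $v$ be a unit vector that it annihilates, so that $Cv$ is constant and nonzero. Then the laws of $\mathcal D_i$ under the parameters $\theta+\lambda v$, $\lambda\in\mathbb R$, are mutually absolutely continuous. Hence no sequence of estimators based on $\mathcal D_i$ is consistent at two of these parameters. Moreover, every estimator $\hat\theta$ based on $\mathcal D_i$ satisfies*

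$$\sup_{\lambda\in\mathbb R}\mathbb E_{\theta+\lambda v}\|\hat\theta-\theta-\lambda v\|^2\ \ge\ \frac{\sigma^2}{\|Cv\|^2}\left(\frac1{p(1-p)}+\frac1{(e^k-1)^2}\right)^{-1}.\tag{6}$$

*(b) If $\operatorname{col}(C_j)_{j\in\mathcal J_i}$ is PE, then $\hat\theta_i^\Delta(m)-\theta=O_P(m^{-1/2})$.*

Proofs are given in Appendix A.

**Remark 1.** A sensor with a constant regressor reveals $\theta$ only through $C_j'\theta-x_j$. In a slot where it listens but is not heard, $x_j$ absorbs a noise sample that nobody else sees. From then on, a change in $\theta$ cannot be told apart from a change in that one sample. For small $p$, the right side of (6) is the variance obtained from about $1/p$ samples per sensor.

## 4. The gradient and DREM estimators

Even when consistent estimation is possible, the estimators (3) and (4) can fail. Consider the space of symmetric matrices

$$\mathcal U=\operatorname{span}\{\dot C_j'(t)-\dot C_1'(t):\ 1\le j\le N,\ t\ge0\}.$$

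**Assumption 3.** $\mathcal U$ contains an invertible matrix.

For $n=1$, this only asks that some difference $C_j^2-C_1^2$ be non-constant.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the gains $\Gamma_i\succ0$ be constant.*

*(a) For the GE, $\sup_t\|\tilde\theta_i(t)\|=\infty$ almost surely, for every $i$.*

*(b) Let Assumption 3 also hold. There are a centered Gaussian symmetric matrix $W$, almost surely invertible, and an independent centered Gaussian vector $w$ with positive definite covariance, such that*

$$\tilde\theta_i(t)\Rightarrow W^{-1}w\qquad(t\to\infty)\tag{7}$$

*for the GE and both DREM estimators. The limit does not depend on the agent, the estimator, $\Gamma_i$, or the initial estimate. Furthermore:*

- *$\hat\theta_i(t)-\hat\theta_j(t)\to0$ in probability;*
- *almost surely, every point of $\mathbb R^n$ is an accumulation point of $\hat\theta_i(t)$ as $t\to\infty$;*
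- *if $I_n\in\mathcal U$, then $\mathbb E\|\tilde\theta_i(t)\|\to\infty$.*

*(c) Under Assumption 3 there is $K$, depending only on the graph, the regressors and $k$, such that $\mathbb P(\|W^{-1}w\|\le\delta\sigma)\le K\delta^n$ for all $\delta>0$ and $p\in(0,1/2]$.*

**Remark 2.** The failure needs both imperfections. Suppose that $p=0$, the noise is bounded, and $k$ satisfies the gain condition of Méndez-Castillo et al. (2026). Then $r_i$ is bounded, and their exponential stability result makes the GE error bounded. If instead $\sigma=0$ and Assumption 3 holds, then $r_i\equiv0$ and the proof of (b) gives $\tilde\theta_i\to0$.

The standard response to noise is a decreasing gain. The next result determines what this can achieve.

**Theorem 3.** *Let Assumptions 1–3 hold, and let the GE use a time-varying gain $\Gamma_i(t)$.*

*(a) There is $c>0$ such that, for every deterministic, measurable, locally bounded schedule $\Gamma_i(t)\succeq0$ and every $\hat\theta_i(0)\ne\theta$,*

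$$\limsup_{t\to\infty}\ \mathbb P\Big(\|\tilde\theta_i(t)\|\ge \frac{c}{\sqrt{\log t}}\Big)\ge c.$$

*(b) Let $\Gamma_i(t)=aI_n/(t^2\log t)$ for $t\ge e$ and $\Gamma_i(t)=0$ before, where $a\,\mathbb E\min\{1,s_{\min}(W)^2\}>1$. Then $\tilde\theta_i(t)=O_P((\log t)^{-1/2})$.*

## 5. Discussion

Theorem 1 describes information destroyed by the consensus layer, which no local estimator can recover. Theorems 2 and 3 describe a further loss in the estimation layer. Under Assumption 3, $\hat C_i$ and $r_i$ both grow like $\sqrt t$, so the bounded average that the DAC was meant to track becomes negligible. When the condition of Theorem 1(b) holds, (5) removes this second loss without changing any message.

The failure in Theorem 2 is easy to miss. The agents agree asymptotically on the wrong value, and the random walk in $\hat C_i$ has variance $O(pt)$, so it develops slowly when outages are rare. By part (c), however, making outages rarer does not make the limiting error small.

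One-way losses are essential. If an agent in outage also stopped listening, the sums of the $X_i$ and of the $x_i$ would be conserved, and our lower bounds would not apply.

## 6. Examples

**Two sensors.** Let $N=n=2$, $C_1=[1\ \ 0]$, $C_2=[0\ \ 1]$, $k=1$ and $p=0.01$, with Gaussian noise. The pair is cPE. By (6), the worst-case mean-square error of agent 1 is at least $\sigma^2/102$, for any estimator and any running time.

Now replace $C_2$ by $[0\ \ \ 1+\varepsilon\cos t]$ with any $\varepsilon\ne0$. Agent 1 then attains the rate $m^{-1/2}$ with (5), while agent 2 still has no consistent estimator.

**Random multisines.** Méndez-Castillo et al. (2026) simulate regressor entries of the form $A+B\sin\omega t+D\cos\omega t$ with uniformly sampled parameters and $\omega\le3$. Suppose that the parameters are drawn independently for each entry and that a slot lasts less than $\pi/6$ of their time units.

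Almost surely, twice the frequency of entry $l$ of $C_1$ appears in entry $(l,l)$ of $C_1'$ and nowhere else. Hence $e_le_l^\top\in\mathcal U$ for every $l$, so $I_n\in\mathcal U$. On any connected graph, under Assumption 2, all conclusions of Theorems 2 and 3 then hold. This happens although each sensor is PE on its own.

## 7. Conclusion

For multisine regressors, the guarantees of the hierarchical estimator do not extend to simultaneous noise and one-way outages, however rare the outages are. With Gaussian noise, cPE must be replaced by the condition of Theorem 1. Under Assumption 3, the constant-gain estimators have a non-degenerate limit law, and deterministic gain scheduling gives the GE only a logarithmic rate. Receivers that hold the last message, data-dependent gains, and more general regressors are not covered here.

## Appendix A. Proofs

The constants $K,c>0$ and $\rho\in(0,1)$ may change between lines. They may depend on the model and on the moment order $q<\infty$, but not on time. Let $\mathcal S$ be the $\sigma$-field generated by all $b_{j,m}$, $m\ge0$. A *pattern* is a finite sequence of values of $(b_{j,m})_j$. Every pattern has positive probability.

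### A.1 Proof of Theorem 1(a)

For each $j$, either $C_jv\equiv0$ or $C_j$ is constant. Let $\tau_j$ be the first slot in which $j$ is in outage and hears at least one neighbor, and let $n_j\ge1$ be the number it hears. Then $\mathbb E\tau_j\le1/(p(1-p))$. Define the finitely supported, $\mathcal S$-measurable array

$$f_{j,m}=\begin{cases}C_jv,&m<\tau_j,\\ -C_jv/(e^{kn_j}-1),&m=\tau_j,\\ 0,&m>\tau_j.\end{cases}$$

For the same outages, compare the run with parameter $\theta+\lambda v$ and noise $\eta$ to the run with parameter $\theta$ and noise $\eta+\lambda f$. Let $\partial$ denote the first minus the second. Then $\partial y_j$ equals $0$ before slot $\tau_j$, $\lambda C_jv/(1-e^{-kn_j})$ during it, and $\lambda C_jv$ afterwards. We claim that

$$\partial x_j(t)=\begin{cases}0,&t\le\tau_j,\\ \lambda C_j'v\,\dfrac{1-e^{-kn_j(t-\tau_j)}}{1-e^{-kn_j}},&\tau_j\le t\le\tau_j+1,\\ \lambda C_j'v,&t\ge\tau_j+1.\end{cases}$$

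With this choice, $\partial\hat y_j$ vanishes outside slot $\tau_j$, so $b_{j,\lfloor t\rfloor}\partial\hat y_j(t)=0$ for all $j$ and $t$. The difference of the equations (2) therefore reduces to $\partial\dot x_j=kn_j(C_j^\top\partial y_j-\partial x_j)$ in slot $\tau_j$, and to $\partial\dot x_j=0$ elsewhere. The displayed function solves these equations, and uniqueness proves the claim.

All delivered messages thus coincide in the two runs. So does $y_i$, because $C_iv\equiv0$. Consequently, under $\theta+\lambda v$, the data $\mathcal D_i$ are a function of $(b,\eta+\lambda f)$, and this function does not depend on $\lambda$. Given $b$, the laws of $\eta+\lambda f$ are finite-dimensional Gaussian shifts of one another, so they are equivalent. Equivalent laws have the same limits in probability, which rules out consistency.

Give $\lambda$ the prior $N(0,s^2)$. Its posterior variance given $(b,\eta+\lambda f)$ is $(s^{-2}+\|f\|^2/\sigma^2)^{-1}$. By Jensen's inequality, the supremum in (6) is at least $(s^{-2}+\mathbb E\|f\|^2/\sigma^2)^{-1}$. Finally, let $s\to\infty$ and use

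$$\|f\|^2=\sum_j(C_jv)^2\big(\tau_j+(e^{kn_j}-1)^{-2}\big).\qquad\square$$

### A.2 Auxiliary lemmas

**Regular sequences.** Extend $\epsilon_m=(b_{j,m},\eta_{j,m})_j$ to an i.i.d. sequence indexed by $\mathbb Z$. Call a random variable $F$ *local* if, for every $q$, it lies in $L^q$ and is within $K\rho^l$ in $L^q$ of a function of $\epsilon_{-l},\dots,\epsilon_l$, for all $l$. Write $F^{(m)}$ for its shift by $m$ slots.

Call $(Y_m)_{m\ge0}$ *regular* if $\|Y_m-Y_m^\circ\|_q\le K\rho^m$ for every $q$, where the *main part* $Y_m^\circ=\sum_\omega e^{\iota\omega m}F_\omega^{(m)}$ is a finite sum with local $F_\omega$. By Hölder's inequality, sums and products of regular sequences are regular.

The covariances of $Y^\circ$ decay exponentially in the lag, and $\mathbb EY_m^\circ$ is a trigonometric polynomial in $m$. Hence $\langle Y\rangle=\lim_m m^{-1}\sum_{l<m}\mathbb EY_l$ exists, and

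$$\Big\|\sum_{m\le l<m'}(Y_l-\langle Y\rangle)\Big\|_2\le K\sqrt{m'-m}.\tag{8}$$

A nonnegative trigonometric polynomial with mean zero vanishes. Therefore

$$\langle|Y|^2\rangle=0\quad\text{implies}\quad Y_m^\circ=0\ \text{ almost surely, for all }m.\tag{9}$$

**Scalar channels.** Put $(L_mz)_i=\sum_{j\in\mathcal N_i}b_{j,m}(z_i-z_j)$. Every scalar linear functional of $\hat C_i$ or of $r_i$ is the $i$th output of a system

$$\dot\zeta=kL_m(u-\zeta),\qquad z=u-\zeta,\qquad\zeta(0)=0.$$

In a *regressor channel*, $u_j=\operatorname{tr}(BC_j')$ for a real matrix $B$. Its frequencies lie in $(-\pi,\pi)$, so they are distinct modulo $2\pi$. In a *noise channel*, $u_j=(C_ja)\eta_{j,m}$ for a vector $a$. At integer times,

$$\zeta_{m+1}=A_m\zeta_m+g_m,\qquad A_m=e^{-kL_m},\qquad g_m=\int_0^1e^{-kL_m(1-s)}kL_mu(m+s)\,ds.$$

The transition matrices $\Phi(t,s)$ of $\dot\zeta=-kL_m\zeta$ are stochastic with positive diagonal. A lossless slot has $A_m=e^{-kL}$, which is entrywise positive and so contracts $\max_jz_j-\min_jz_j$ by a fixed factor. Such slots occur independently with probability $(1-p)^N$. It follows that

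$$\|H\Phi(m+l,m)\|_q\le K\rho^l,\tag{10}$$

with constants that are uniform over $p\le1/2$.

**Lemma 1.** *There are martingales $M_m$ (symmetric matrices, $\mathcal S$-measurable) and $\mu_m$ (vectors), starting at zero, such that for all $i$ and $q$,*

$$\Big\|\sup_{t\in[m,m+1)}\big(\|\hat C_i(t)-M_m\|+\|r_i(t)-\mu_m\|\big)\Big\|_q\le K,\tag{11}$$

$$\|M_{m'}-M_m\|_q+\|\mu_{m'}-\mu_m\|_q\le K\sqrt{m'-m}\qquad(m\le m').\tag{12}$$

*There are independent centered Gaussian $W$ and $w$ such that $(M_m,\mu_m)/\sqrt m\Rightarrow(W,w)$ under $\mathbb P(\cdot\mid E)$, for every event $E$ of positive probability. Also, $\mathbb E\mu_m\mu_m^\top/m\to\operatorname{Cov}w$.*

*Proof.* In any channel, $H\zeta_m=\sum_{l=1}^mH\Phi(m,m-l+1)g_{m-l}$. By (10), this sequence is regular, and its main part $\chi_m$ is the same series summed over all $l\ge1$.

Let $\varpi$ be the probability vector with $\varpi^\top\mathbb EA_m=\varpi^\top$. Its entries are at least $(1-p)^N\min_{j,l}(e^{-kL})_{jl}$. The sequence

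$$d_m=\varpi^\top(\zeta_{m+1}-\zeta_m-\mathbb Eg_m)=\varpi^\top\big((A_m-I)H\zeta_m+g_m-\mathbb Eg_m\big)\tag{13}$$

is a regular martingale difference sequence.

The sums $\sum_{l<m}\varpi^\top\mathbb Eg_l$ are bounded. Indeed, $\mathbb Eg_l=0$ in a noise channel. In a regressor channel, the constant term $u_0$ contributes $\varpi^\top(I-\mathbb EA_l)u_0=0$, and each other frequency contributes a bounded geometric sum. Thus, on slot $m$,

$$\Big|z_i(t)+\sum_{l<m}d_l\Big|\le K\Big(1+\|H\zeta_m\|+\sup_{[m,m+1)}\|u\|\Big).$$

Define $M_m$ and $\mu_m$ entrywise as $-\sum_{l<m}d_l$. This gives (11), and Burkholder's inequality gives (12).

We use the following case of Hall and Heyde (1980, Theorem 3.2). If martingale differences have bounded fourth moments and $m^{-1}\sum_{l<m}d_l^2$ tends in probability to a constant $s^2$, then $m^{-1/2}\sum_{l<m}d_l\Rightarrow N(0,s^2)$ under every $\mathbb P(\cdot\mid E)$.

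By (8), this applies to every linear combination of channels, with $s^2=\langle d^2\rangle$. The Cramér–Wold device gives joint convergence. Noise channels have zero mean given $\mathcal S$, so $W$ and $w$ are uncorrelated and hence independent. The last assertion follows from orthogonality of the increments. $\square$

For $\kappa>0$, put

$$h_\kappa(\omega)=\int_0^1\kappa e^{-\kappa(1-s)}e^{\iota\omega s}ds=\frac{\kappa(e^{\iota\omega}-e^{-\kappa})}{\kappa+\iota\omega}\ne0.$$

**Lemma 2.** *$\operatorname{Cov}w\succ0$. For $p\le1/2$, $\operatorname{Cov}w\succeq cp\sigma^2I_n$ and $\mathbb E\|W\|_F^2\le Kp$, where $c,K$ depend only on the graph, the regressors and $k$.*

*Proof.* Consider the noise channel of a vector $a$. If only $j$ is in outage in slot $m$, then $kL_me_j=k_je_j$ with $k_j=k|\mathcal N_j|$. The coefficient of $\eta_{j,m}$ in $d_m$ is then $\varpi_j\sum_\omega h_{k_j}(\omega)e^{\iota\omega m}C_{j,\omega}a$. Conditioning on $\mathcal S$ and averaging over $m$ gives

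$$\operatorname{Var}(a^\top w)=\langle d^2\rangle\ge\sigma^2p(1-p)^{N-1}\sum_j\varpi_j^2\sum_\omega|h_{k_j}(\omega)|^2|C_{j,\omega}a|^2.$$

This quadratic form is positive definite because $C$ is PE. Both claims about $w$ follow.

In a regressor channel, $d_m$ is the conditionally centered version of $\varpi^\top(\zeta_{m+1}-\zeta_m)$. That variable is bounded by $K(1+\|H\zeta_m\|)$. Given the past, it takes a single value on the event that slot $m$ is lossless, which has probability at least $1-Np$. By (10), $\mathbb Ed_m^2\le Kp$. $\square$

**Lemma 3.** *Consider a regressor channel.*

*(a) If $\langle d^2\rangle=0$, then $L\dot u\equiv0$. Consequently, the support of $W$ contains $\mathcal U$.*

*(b) If $\langle|z_i(m+1)-z_i(m)|^2\rangle=0$ for some $i$, then $u$ is constant.*

*Proof.* The main parts of $d_m$ and of $z_i(m+1)-z_i(m)$ are obtained by starting the channel at $\zeta_0=\chi_0$, which depends only on negative slots. There are countably many patterns. By (9) and Fubini's theorem, in each case there is a deterministic $\zeta_0$ from which the sequence in question vanishes along *every* pattern. We start from that state.

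Two kinds of slot will be used. If every agent is in outage, $\zeta$ does not move. If only $j$ is heard, then $L_m=L^{(j)}$, where $(L^{(j)}z)_l=z_l-z_j$ for $l\in\mathcal N_j$ and is zero otherwise. This matrix is idempotent, so

$$\zeta_{m+1}-\zeta_m=L^{(j)}\big(\check u(m)-(1-e^{-k})\zeta_m\big),\qquad\check u(m)=\sum_\omega h_k(\omega)e^{\iota\omega m}u_\omega,\tag{14}$$

where the $u_\omega$ are the Fourier coefficients of $u$.

(a) By (13), $\varpi^\top\zeta_m$ does not depend on the pattern. Let $D$ be the difference of the states after two patterns of equal length. Appending $l$ lossless slots to both gives $\varpi^\top e^{-klL}D=0$. Letting $l\to\infty$ gives $\mathbf 1^\top D=0$. Comparison with the all-outage pattern now shows that $\mathbf 1^\top\zeta_m=\mathbf 1^\top\zeta_0$ along every pattern.

Apply (14) after $m$ all-outage slots. Since $\mathbf 1^\top L^{(j)}z=-(Lz)_j$ and $j$ is arbitrary, we get $L\check u(m)=(1-e^{-k})L\zeta_0$ for all $m$. Hence $Lu_\omega=0$ for $\omega\ne0$, that is, $L\dot u\equiv0$.

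It follows that every symmetric $B$ with $\operatorname{Var}\operatorname{tr}(BW)=0$ is orthogonal to $\mathcal U$. The support of $W$ is the orthogonal complement of the set of such $B$, so it contains $\mathcal U$.

(b) Call agent $l$ *frozen* if its input is constant and $(\zeta_m)_l=(\zeta_0)_l$ along every pattern. The all-outage pattern shows that the input of agent $i$ is constant. Since $z_i(m)$ is constant along every pattern, $i$ is frozen.

Suppose that $l$ is frozen and $j\in\mathcal N_l$. Row $l$ of (14) shows that $\check u_j(m)-(1-e^{-k})(\zeta_m)_j$ depends neither on $m$ nor on the pattern. The all-outage pattern shows that $\check u_j$ is constant. Hence the input of $j$ is constant, and so is $(\zeta_m)_j$. Thus $j$ is frozen, and by connectivity all agents are. $\square$

### A.3 Proof of Theorem 1(b)

By (8), the matrix inverted in (5), divided by $m$, tends in probability to $Q=\langle(\Delta\hat C)^2+C_i'\rangle$.

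Suppose that $v^\top Qv=0$. Then $C_iv\equiv0$. Lemma 3(b), applied to each entry of $\hat C_iv$, shows that every $C_j'v$ is constant. Hence $(C_jv)^2$ is constant, and by continuity so is $C_jv$. If this constant is nonzero, then $C_j^\top=C_j'v/(C_jv)$ is constant. Therefore $C_jv\equiv0$ for all $j\in\mathcal J_i$, which forces $v=0$. Thus $Q\succ0$.

Whenever the matrix in (5) is invertible, the error equals its inverse times

$$\sum_{l<m}\big[\Delta\hat C_l\,(r_i(l+1)-r_i(l))+C_i(l)^\top\eta_{i,l}\big].$$

The summands are regular and have zero mean given $\mathcal S$. By (8), the sum is $O_P(\sqrt m)$. $\square$

### A.4 Proof of Theorem 2

We drop the index $i$ where no confusion arises.

**(a)** Suppose that $E=\{\sup_t\|\tilde\theta(t)\|\le R\}$ has positive probability for some integer $R$. Let $\alpha$ and an integer $T$ be PE constants of $C$. Integrating $\dot{\tilde\theta}=\Gamma(\hat Cr-\hat C^2\tilde\theta)$ gives, on $E$,

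$$\Big\|\int_m^{m+T}\hat Cr\Big\|\le R\int_m^{m+T}\|\hat C\|^2+2R\|\Gamma^{-1}\|.\tag{15}$$

Suppose first that $\mathcal U\ne\{0\}$. Divide (15) by $mT$ and apply Lemma 1 under $\mathbb P(\cdot\mid E)$. This gives $\|Ww\|\le R\|W\|^2$ almost surely. But $W\ne0$ by Lemma 3, and $w$ is independent of $W$ with full support. This is a contradiction.

Suppose now that $\mathcal U=\{0\}$. The $C_j'$ then differ by constants, so $\hat C_i(t)=\sum_j\Phi_{ij}(t,0)C_j'(t)$, which is bounded. After the first lossless slot, all entries of $\Phi(t,0)$ exceed a random $\kappa>0$. This persists, because later rows are convex combinations of earlier ones. Hence $\int_m^{m+T}\hat C\succeq\kappa\alpha I_n$ for large $m$. Now (15) and (11) give $\mu_m=O_P(1)$ under $\mathbb P(\cdot\mid E)$, contradicting Lemmas 1 and 2.

**(b)** By Lemma 3 and Assumption 3, the determinant is a nonzero polynomial on the support of $W$. Thus $W$ is almost surely invertible.

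Each estimator has error dynamics $\dot{\tilde\theta}=-\Gamma(P\tilde\theta-\psi)$ with $P\succeq0$. For the GE, $P=\hat C^2$ and $\psi=\hat Cr$. For DREM, $P=(\det G)^2I_n$ and $\psi=\det(G)\operatorname{adj}(G)(\gamma-G\theta)$, where $\gamma-G\theta$ is $\gamma$ with $r$ in place of $\hat y$.

Put $(U_t,V_t)=(M_{\lfloor t\rfloor},\mu_{\lfloor t\rfloor})/\sqrt t$. By (11) and (12), uniformly for $s\in[t-1,t]$,

$$\hat C(s)/\sqrt t=U_t+o_P(1),\qquad r(s)/\sqrt t=V_t+o_P(1).$$

The same holds for the filtered signals, with $U_t$ and $V_t$ multiplied by the static gain of the filter. Indeed, the impulse response decays exponentially, while the increments in (12) grow only like the square root of the lag.

Let $\beta=1,n,2n$ for the GE, the simple DREM and the filtered DREM, respectively. By homogeneity, uniformly for $s\in[t-1,t]$,

$$t^{-\beta}P(s)=P_0(U_t)+o_P(1),\qquad t^{-\beta}\psi(s)=\psi_0(U_t,V_t)+o_P(1),$$

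where $P_0$ and $\psi_0$ are polynomials. In all three cases, for invertible $U$, we have $P_0(U)\succ0$ and $\psi_0(U,V)=P_0(U)U^{-1}V$.

For large $t$, outside an event of arbitrarily small probability, $(U_t,V_t)$ lies in a fixed compact set on which $U$ is invertible, and $P(s)\succeq ct^\beta I_n$ on $[t-1,t]$. There, $\xi(s)=\tilde\theta(s)-U_t^{-1}V_t$ satisfies $\dot\xi=-\Gamma(P\xi+t^\beta o_P(1))$. The Lyapunov function $\xi^\top\Gamma^{-1}\xi$ yields

$$\|\xi(t)\|\le Ke^{-ct^\beta}\|\xi(t-1)\|+o_P(1).$$

Since $P\succeq0$, we also have $\|\tilde\theta(t)\|\le K(1+\int_0^t\|\psi\|)=O_P(t^{\beta+1})$. Therefore $\tilde\theta(t)-U_t^{-1}V_t\to0$ in probability. The pair $(U_t,V_t)$ is common to all agents and estimators. This proves agreement, and it proves (7) under every $\mathbb P(\cdot\mid E)$.

The law of $W^{-1}w$ charges every open ball. Fix a ball and a time $t_0$, and let $E$ be the event that $\tilde\theta$ avoids the ball after $t_0$. If $\mathbb P(E)>0$, then (7) fails under $\mathbb P(\cdot\mid E)$. So $\mathbb P(E)=0$, and a countable union proves the claim on accumulation points.

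If $I_n\in\mathcal U$, then $W$ has the law of $W_0+ZI_n$, where $W_0$ is Gaussian and $Z$ is an independent nondegenerate Gaussian scalar. Let $(\lambda_0,a)$ be an eigenpair of $W_0$ with $\|a\|=1$. Then $\|W^{-1}w\|\ge|a^\top w|/|\lambda_0+Z|$, which has infinite mean. Fatou's lemma and (7) give $\mathbb E\|\tilde\theta(t)\|\to\infty$.

**(c)** By Lemma 2, the density of $w$ is at most $K(p\sigma^2)^{-n/2}$. Since $W$ is Gaussian, $\mathbb E\|W\|^n\le Kp^{n/2}$. By independence,

$$\mathbb P(\|W^{-1}w\|\le\delta\sigma)\le\mathbb P(\|w\|\le\delta\sigma\|W\|)\le K\delta^n.\qquad\square$$

### A.5 Proof of Theorem 3

With $\eta_m=\operatorname{col}(\eta_{j,m})_j$, write $r(t)=\sum_{m\le t}R_{t,m}\eta_m$. The matrices $R_{t,m}\in\mathbb R^{n\times N}$ are $\mathcal S$-measurable. They are uniformly bounded because $\Phi$ is stochastic.

The lower bound rests on the following lemma. It says that a noise sequence of only logarithmic energy can imitate a change of parameter.

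**Lemma 4.** *For each $\delta\in(0,1)$ there are $\mathcal S$-measurable $F_m\in\mathbb R^{N\times n}$ such that, with $\mathcal E(t)=\sum_{m\le t}R_{t,m}F_m-\hat C(t)$ and for all large $t$,*

$$\mathbb E\sum_{m\le t}\|F_m\|_F^2\le K\delta^{-1}\log t,\qquad\|\mathcal E(t)\|_{4/3}\le K\sqrt{\delta t}.$$

*The constant $K$ does not depend on $\delta$.*

*Proof.* For $t\ge m+1$, the sample $\eta_m$ enters each noise channel through $-e_i^\top\Phi(t,m+1)g_m$. The convex hull of the rows of $\Phi(t,m+1)$ shrinks with $t$, at the rate (10). Hence $R_m=\lim_tR_{t,m}$ exists, is bounded and regular, and satisfies $\|R_{t,m}-R_m\|_q\le K\rho^{t-m}$.

Let $\Sigma=\langle RR^\top\rangle$. By Lemmas 1 and 2, $\sigma^2\Sigma=\lim_t\mathbb E\,r(t)r(t)^\top/t=\operatorname{Cov}w\succ0$.

Define blocks by $m_0=0$, $T_l=1+\lfloor\delta m_l\rfloor$ and $m_{l+1}=m_l+T_l$. At most $K\delta^{-1}\log t$ blocks meet $[0,t]$. With $D_l=M_{m_{l+1}}-M_{m_l}$, set

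$$F_m=R_m^\top\Sigma^{-1}D_l/T_l\qquad(m_l\le m<m_{l+1}).$$

By (12), each block has expected energy at most $K$. This proves the first bound.

For the second, we estimate in $L^{4/3}$, using $\|XY\|_{4/3}\le\|X\|_2\|Y\|_4$. Replacing $R_{t,m}$ by $R_m$ and $\hat C(t)$ by $M_{\lfloor t\rfloor}$ changes $\mathcal E(t)$ by at most $K$. Each complete block then contributes

$$\Big(T_l^{-1}\sum_{m_l\le m<m_{l+1}}R_mR_m^\top-\Sigma\Big)\Sigma^{-1}D_l,$$

whose norm is at most $KT_l^{-1/2}T_l^{1/2}=K$ by (8) and (12). The block containing $t$ contributes at most $K\sqrt{1+\delta t}$. The total is at most $K(\delta^{-1}\log t+\sqrt{1+\delta t})$, which gives the claim for large $t$. $\square$

**(a)** Let $\Psi$ be the transition matrix of $-\Gamma\hat C^2$. Then

$$\tilde\theta(t)=\Psi(t,0)\tilde\theta(0)+J_t\operatorname{col}(\eta_m)_{m\le t},$$

where $J_t$ is $\mathcal S$-measurable. Given $\mathcal S$, every linear functional $Z$ of $\tilde\theta(t)$ is affine in independent centered variables, so $\mathbb E[Z^4\mid\mathcal S]\le K\,\mathbb E[Z^2\mid\mathcal S]^2$. The Paley–Zygmund inequality gives $c_0>0$, depending only on the noise law, such that

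$$\mathbb P\Big(\|\tilde\theta(t)\|\ge\tfrac12\max\{\|\Psi(t,0)\tilde\theta(0)\|,\ \sigma\|J_t\|\}\ \Big|\ \mathcal S\Big)\ge c_0.\tag{16}$$

Suppose first that $\int^\infty t\operatorname{tr}\Gamma(t)\,dt<\infty$. Since $\mathbb E\|\hat C(t)\|^2\le K(1+t)$, the integral $\mathcal I=\int_0^\infty\|\Gamma\|\|\hat C\|^2$ is almost surely finite. Then $\|\Psi(t,0)\tilde\theta(0)\|\ge e^{-\mathcal I}\|\tilde\theta(0)\|>0$ for all $t$, and (16) proves the claim for any $c\le c_0$.

Otherwise, there are arbitrarily large $t_1<t_2$ for which $\nu(dt)=t\operatorname{tr}\Gamma(t)\,dt$ is a probability measure on $[t_1,t_2]$. None of the constants below depends on the schedule.

Choose $x>0$ with $\mathbb P(s_{\min}(W)^2\le x)<1/20$. By Lemma 1, $\mathbb P(s_{\min}(\hat C(t))^2\le xt)\le1/20$ for large $t$. By Lemma 4 and Hölder's inequality, $\mathbb E\|\hat C(t)\mathcal E(t)\|\le K\sqrt\delta\,t$ for large $t$. Fubini's theorem and Markov's inequality now show that, for large $t_1$, each of the following holds with probability at least $0.9$:

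$$\int\frac{\|\hat C\|^2}{t}d\nu\le10K,\qquad\int\frac{s_{\min}(\hat C)^2}{t}d\nu\ge\frac x2,\qquad\int\frac{\|\hat C\mathcal E\|}{t}d\nu\le10K\sqrt\delta.$$

Assume all three. The first gives $\|\Psi(t_2,t)\|\le\Lambda:=e^{10K}$ on $[t_1,t_2]$. The second and Liouville's formula give $\det\Psi(t_2,t_1)\le e^{-x/2}$, so

$$\|I_n-\Psi(t_2,t_1)\|\ge\kappa:=1-e^{-x/(2n)}.$$

Fix $\delta$ so small that $10K\Lambda\sqrt\delta\le\kappa/2$.

The response $\Theta(t)=J_t\operatorname{col}(F_m)_{m\le t}$ satisfies $\dot\Theta=\Gamma\hat C^2(I_n-\Theta)+\Gamma\hat C\mathcal E$. Variation of constants gives

$$I_n-\Psi(t_2,t_1)=\Theta(t_2)-\Psi(t_2,t_1)\Theta(t_1)-\int_{t_1}^{t_2}\Psi(t_2,t)\Gamma\hat C\mathcal E\,dt.$$

By the third inequality, the integral has norm at most $\kappa/2$. So $\|\Theta(t_2)\|+\Lambda\|\Theta(t_1)\|\ge\kappa/2$ with probability at least $0.7$. For at least one of the two deterministic times $t\in\{t_1,t_2\}$, it follows that $\mathbb P(\|\Theta(t)\|\ge\kappa/(4\Lambda))\ge0.35$.

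By Lemma 4, $\|\Theta(t)\|\le\|J_t\|(10K\delta^{-1}\log t)^{1/2}$ with probability at least $0.9$. Hence $\mathbb P(\|J_t\|\ge c/\sqrt{\log t})\ge1/4$ for arbitrarily large $t$. Inequality (16) completes the proof of (a).

**(b)** We average in logarithmic time, as in proofs of the almost sure central limit theorem (Lacey and Philipp, 1990). Put $\tau=\log t\ge1$, $U(\tau)=\hat C(t)/\sqrt t$ and $V(\tau)=r(t)/\sqrt t$. Then

$$\frac{d\tilde\theta}{d\tau}=-\frac a\tau\big(U^2\tilde\theta-UV\big).$$

Let $\varphi(U)=\min\{1,s_{\min}(U)^2\}$, which is bounded and Lipschitz. For $t'\ge t+1$, restart (2) from the zero state at time $\lfloor t\rfloor+1$. The resulting matrix output at time $t'$ is independent of $\hat C(t)$. Because $\Phi$ is stochastic, it differs from $\hat C(t')$ by at most $K\sqrt t$ in $L^1$. Hence

$$|\operatorname{Cov}(\varphi(U(s)),\varphi(U(s')))|\le Ke^{-|s-s'|/2}.$$

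So $S(\tau)=\int_1^\tau(\varphi(U)-\mathbb E\varphi(U))\,ds$ satisfies $|S(\tau)|\le\tau$ and $\mathbb ES(\tau)^2\le K\tau$. In particular, $\int_1^\infty|S(s)|s^{-2}ds<\infty$ almost surely. Integration by parts then shows that $\int_s^\tau u^{-1}dS(u)$ is almost surely bounded, uniformly in $1\le s\le\tau$.

By Lemma 1 and the choice of $a$, we have $a\,\mathbb E\varphi(U(s))\ge1$ for large $s$. The transition matrix in logarithmic time therefore satisfies

$$\|\Psi(\tau,s)\|\le\exp\Big(-a\int_s^\tau\frac{\varphi(U(u))}{u}du\Big)\le\Lambda\frac s\tau,$$

where $\Lambda$ is now an almost surely finite, $\mathcal S$-measurable variable.

Since the $R_{t,m}$ are bounded, $\|\mathbb E[V(s)V(s')^\top\mid\mathcal S]\|\le Ke^{-|s-s'|/2}$. Variation of constants gives

$$\begin{aligned}\mathbb E[\|\tilde\theta\|^2\mid\mathcal S]&\le\frac{K\Lambda^2}{\tau^2}\Big(1+\int_1^\tau\!\!\int_1^\tau\|U(s)\|\|U(s')\|e^{-|s-s'|/2}ds\,ds'\Big)\\&\le\frac{K\Lambda^2}{\tau^2}\Big(1+\int_1^\tau\|U(s)\|^2ds\Big).\end{aligned}$$

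As $\mathbb E\|U(s)\|^2\le K$, the right side is $O_P(1/\tau)$. The conditional Markov inequality gives $\tilde\theta(t)=O_P((\log t)^{-1/2})$. $\square$
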